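# Secure Hybrid Digital-Analog Coding With Side Information of Unknown Quality: The Exact Gaussian Distortion Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** An i.i.d. Gaussian source is sent over a Gaussian wiretap channel under a constraint on the leakage rate. The transmitter also observes a Gaussian reference signal. The intended receiver holds a noisy copy of this reference, at an SNR that the transmitter does not know, and the eavesdropper has no side information. For a known wiretap channel, we determine the distortion region for any finite number of side-information SNRs, at every leakage rate and bandwidth ratio. The optimal code ends with a hybrid layer, which sends a skew-symmetric rotation digitally and has the receiver apply it to its analog side information. One code is optimal at all side-information SNRs if and only if an explicit inequality holds. It always holds when the leakage rate is zero and the eavesdropper's channel is at least as good as the main channel. In that setting, with matched bandwidth, we also prove that no code is optimal for two receivers with nontrivial side information if one has both a better channel and better side information. The obstruction is an asymptotic form of Hurwitz's theorem on sums of squares.

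## I. Introduction

A wiretap code [2], [3] preceded by a quantizer transmits a Gaussian source with the least distortion that a leakage constraint allows [4], [5]. Such a system is tuned to one operating point. Without secrecy or side information, uncoded transmission at matched bandwidth is optimal at every SNR [6]. It is natural to ask whether a secure system can have the same property.

Wilson and Narayanan [7] gave a secure hybrid code that is optimal at one SNR and improves above it. Bagherikaram and Plataniotis [1] did the same for a receiver with side information $V'$. Both codes lose optimality away from the design point.

The converse in [1] hands $V'$ to the transmitter and asserts that this gains nothing. The resulting distortion formula is correct for the model of [1] when the leakage constraint is active [5], [8], but the assertion is not. Side information shared by the two ends is also a secret key [9]. A transmitter with partial knowledge of $V'$ therefore holds a *noisy* key. Extracting bits from a noisy key has a threshold effect of its own, because the extractor must be designed for a particular noise level.

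This paper solves the resulting problem for Gaussian sources. The source has unit variance, and the transmitter sees a reference whose squared correlation with the source is $a<1$. The receiver's side information has squared correlation $s<1$ with the reference. Let $R$ be the main channel capacity per source symbol. Let $L$ be the secrecy capacity plus the permitted leakage rate, capped at $R$. We prove the following.

1. For a known channel and any values $s_1<\dots<s_K$, Theorems 1 and 2 give the exact distortion region. For a single value, the least distortion is
$$D^*(s)=(1-s)e^{-2L}+s(1-a)e^{-2R}.\tag{1}$$
2. One code attains $D^*(s)$ for **every** $s\in[0,1)$ if and only if $e^{-2L}\ge a+(1-a)e^{-2R}$. Otherwise no code attains it at even two values (Theorem 3). The condition always holds if $L=0$ or $a=0$. Without a secrecy constraint it fails for every $a>0$.
3. This robustness does not extend to the main channel. Assume matched bandwidth, zero leakage rate, and an eavesdropper whose channel is at least as good as those of two receivers with $s>0$. No code is optimal for both receivers if one has a better channel and better side information. When $a=0$, this holds for equal side information too (Theorem 4).

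## II. Preliminaries and Related Works

### A. Notation

Logarithms are natural, and block superscripts are omitted. The Euclidean norm is $|\cdot|$, the Frobenius norm is $\|\cdot\|$, and both inner products are written $\langle\cdot,\cdot\rangle$. We put $\operatorname{mmse}(F|C)=E|F-E[F|C]|^2$ and $\Pi=\operatorname{diag}(0,1)$.

### B. System Model and Problem Statement

*Source Model:* The transmitter observes i.i.d. jointly Gaussian pairs $(V_i,A_i)$ with zero means, unit variances and correlation $\sqrt a$, where $0\le a<1$. The receiver wants $V$ and observes
$$V'_s=\sqrt s\,A+\sqrt{1-s}\,\xi,\qquad 0\le s<1,$$
where $\xi$ is independent standard Gaussian noise. The side-information SNR is $\tau=s/(1-s)$.

If the transmitter sees any vector that contains $V$ and is jointly Gaussian with a scalar $V'$, one takes $A$ to be the normalized conditional mean of $V'$. The model of [1] is the limit $a\to1$, and its genie is the limit $s\to1$.

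*Channel Model:* There are $\lfloor\rho n\rfloor$ channel uses per $n$ source symbols, with average input power at most $P$. The outputs $Y$ and $Z$ equal the input $X$ plus independent Gaussian noise of variances $N_1>0$ and $N_2>0$, respectively. Either variance may be the larger. The eavesdropper observes only $Z$.

*Coding Scheme and Secrecy Requirement:* The encoder is a possibly randomized map from $(V,A)$ to $X$. Fix $0\le s_1<\dots<s_K<1$. A tuple $(D_1,\dots,D_K)$ is *achievable* if some sequence of encoders satisfies
$$\limsup\tfrac1nI(V;Z)\le I_\epsilon,\qquad \limsup\tfrac1n\operatorname{mmse}(V|Y,V'_{s_k})\le D_k\quad(1\le k\le K).$$
Throughout,
$$R=\tfrac\rho2\log\Big(1+\tfrac P{N_1}\Big),\quad C_2=\tfrac\rho2\log\Big(1+\tfrac P{N_2}\Big),\quad L=\min\{R,\ I_\epsilon+(R-C_2)^+\}.$$

### C. Related Works

*1) Side information as a key.* Chia and Kittichokechai [9] treat one receiver whose side information, or a coded description from a helper, is known exactly to the encoder. Prabhakaran, Eswaran and Ramchandran [10] find the secret message rate for a Gaussian noisy key of known quality. Their rate yields (1) when $a=0$, $I_\epsilon=0$ and $\rho=1$. Our use of the entropy power inequality follows such key-agreement converses [10], [11].

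*2) Side information of unknown quality.* Without secrecy this is the problem of Heegard and Berger [12] and Kaspi [13]. We use their layered binning. The covariance comparison in Theorem 1 is the standard variance-drop argument, as in [14].

*3) Rotations.* Leverrier et al. [15] announce a rotation publicly to reconcile Gaussian vectors, and their low-complexity construction is confined to dimensions 1, 2, 4 and 8. Yu, Li and Li [16] select a rotation with an exact key. Our hybrid layer builds on these ideas. It is rate-limited, and skew symmetry keeps it secret even when source and reference are correlated.

*4) Functional representation.* We use the conditional strong functional representation lemma [17]. If $I=I(S;U|C)<\infty$, then $U$ can be realized as a function of $(S,C,\Omega)$, where $\Omega$ is independent of $(S,C)$ and $H(U|C,\Omega)\le I+\log(1+I)+O(1)$.

## III. The Outer Bound and the Separation Based Scheme

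### A. Outer Bound

**Lemma 1.** Let $Y$ be any random variable such that the noise in $V'_s$ is independent of $(V,A,Y)$. Put $n\ell=I(V;Y)$, $nr=I(V,A;Y)<\infty$ and $n\varphi=I(V'_s;Y)$. Then
$$h(V|Y,V'_s)\ge n\varphi+\tfrac n2\log\Big(2\pi e\big[(1-s)e^{-2\ell}+s(1-a)e^{-2r}\big]\Big).$$

*Proof.* Expand $h(V,V'_s|Y)$ in both orders. Since $h(V)=h(V'_s)$,
$$h(V|Y,V'_s)=h(V'_s|V,Y)+n(\varphi-\ell).$$
Also $h(A|V,Y)=\frac n2\log(2\pi e(1-a))-n(r-\ell)$. The conditional entropy power inequality now gives
$$h(V'_s|V,Y)\ge\tfrac n2\log\Big(2\pi e\big[1-s+s(1-a)e^{-2(r-\ell)}\big]\Big).\qquad\blacksquare$$

For a $2\times2$ matrix $\Lambda\succ0$, regarded as an inverse covariance of $(V,A)$, write
$$p=\Lambda_{11},\qquad q=\Lambda_{22},\qquad x=\det\Lambda/p.$$
The variances of $V$ given $A$, of $A$ given $V$, and of $A$ are then $1/p$, $1/q$ and $1/x$. Note that $\det(\Lambda+\tau\Pi)=p(x+\tau)$. Let $\Lambda_0$ be the true inverse covariance, so that $p_0=q_0=1/(1-a)$ and $x_0=1$.

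For a chain $\Lambda_0\preceq\Lambda_1\preceq\dots\preceq\Lambda_K$, define
$$R_k=\tfrac12\log\frac{\det(\Lambda_k+\tau_k\Pi)}{\det(\Lambda_{k-1}+\tau_k\Pi)},\qquad d_k=\frac{q_k+\tau_k}{p_k(x_k+\tau_k)},$$
$$\varphi_k=\sum_{1\le j<k}\tfrac12\log\frac{(1+\tau_{j+1})(x_j+\tau_j)}{(1+\tau_j)(x_j+\tau_{j+1})}.$$
The chain is *admissible* if $\sum_kR_k\le R$. Telescoping gives
$$R_1+\dots+R_k=\varphi_k+\tfrac12\log\frac{p_k(x_k+\tau_k)}{p_0(1+\tau_k)}.\tag{2}$$

**Theorem 1.** If $(D_1,\dots,D_K)$ is achievable, then some admissible chain satisfies
$$D_k\ge\max\{d_k,\ e^{2\varphi_k}D^*(s_k)\},\qquad 1\le k\le K.\tag{3}$$

*Proof.* We have $I(V,A;Y)\le nR$. If $N_2\ge N_1$, take $Z$ physically degraded. Then $I(V;Y)-I(V;Z)\le I(X;Y|Z)\le n(R-C_2)$ by [3]. If $N_2<N_1$, then $I(V;Y)\le I(V;Z)$. In both cases $I(V;Y)\le nL+o(n)$.

Realize the side information as $B_k=B(\tau_k)$, where $B(\tau)$ is $\tau A$ plus an independent Brownian motion. Let $\Sigma_k$ be the error covariance of $(V_i,A_i)$ given $(Y,B_k)$, averaged over $i$. It is invertible because $h(V,A|Y,B_k)>-\infty$. Set $\Lambda_k=\Sigma_k^{-1}-\tau_k\Pi$. Then $d_k=(\Sigma_k)_{11}$ is the distortion of receiver $k$, and $(\Sigma_k)_{22}=1/(x_k+\tau_k)$.

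Discarding $Y$ shows that $\Lambda_1\succeq\Lambda_0$. The increment $B_{k+1}-B_k$ observes $A$ at SNR $\Delta=\tau_{k+1}-\tau_k$ through fresh noise. Linear estimation from this increment gives $\Sigma_{k+1}\preceq(\Sigma_k^{-1}+\Delta\Pi)^{-1}$, that is, $\Lambda_{k+1}\succeq\Lambda_k$. The Gaussian bound on its conditional entropy gives
$$I(B_{k+1};Y|B_k)\ge\tfrac n2\log\frac{1+\Delta/(1+\tau_k)}{1+\Delta/(x_k+\tau_k)}.$$
Summing, $I(B_k;Y)\ge n\varphi_k$. Lemma 1 therefore yields $d_k\ge e^{2\varphi_k}D^*(s_k)-o(1)$.

Finally,
$$nR\ge I(B_K;Y)+I(V,A;Y|B_K)\ge n\varphi_K+\tfrac n2\log\frac{\det(\Lambda_K+\tau_K\Pi)}{\det(\Lambda_0+\tau_K\Pi)},$$
so the chain is admissible by (2). Admissible chains form a compact set, and a limit point satisfies (3). $\blacksquare$

### B. Layered Secure Digital Scheme

**Lemma 2.** Let $R_1,\dots,R_K\ge0$ have sum at most $R$. Suppose that for arbitrarily large $d$ there are variables $U_1,\dots,U_K$, generated from a length-$d$ block $S=(V,A)$, such that for every $k$
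$$\begin{aligned}
I(S;U_k|U^{k-1},V'_{s_k})&\le dR_k+o(d),\\
I(S;U^k|V)&\ge d(R_1+\dots+R_k-L)-o(d),\\
\operatorname{mmse}(V|U^k,V'_{s_k})&\le dD_k+o(d).
\end{aligned}$$
Then $(D_1,\dots,D_K)$ is achievable.

*Proof.* Realize each $U_k$ as a function of $(S,U^{k-1},\Omega_k)$ by [17], with independent $\Omega_k$, and put $\Omega=\Omega^K$. Independence gives $I(U_k;V'_{s_k}|U^{k-1},\Omega_k)\ge I(U_k;V'_{s_k}|U^{k-1})$. Since $I(S;U_k|U^{k-1})=O(d)$, it follows that
$$H(U_k|U^{k-1},\Omega,V'_{s_k})\le dR_k+o(d).$$
Also $H(U^k|\Omega,V)=I(S;U^k,\Omega|V)\ge I(S;U^k|V)$.

Fix $\delta>0$ and allow $(1+\delta)\rho n$ channel uses for now. Choose $P'<P$ and $0<\eta<\delta$ so that Gaussian inputs of power $P'$ carry more than $R+K\eta$ nats per source symbol to $Y$, and more than $C_2$ to $Z$. Fix $d$ so that all $o(d)$ terms are below $\eta d$. We code over $n/d$ independent blocks, and the letters now denote whole sequences.

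*Codebook Generation:* The public code $\mathcal C$ contains $\Omega$, given which each $U^k$ is discrete. It contains independent random hashes $M_k$ of $U^k$, of rates $R_k+\eta$. It also contains an i.i.d. $\mathcal N(0,P')$ codeword for each value of $M=(M_0,\dots,M_K)$, where $M_0$ has rate $R_0=R-\sum_{k\ge1}R_k$.

*Encoding:* Draw $M_0$ uniformly, compute the hashes, and send the codeword of $M$.

*Decoding:* Receiver $k$ decodes $M$, and then recovers $U_1,\dots,U_k$ in turn by Slepian–Wolf decoding. The error probability vanishes. A bounded approximation of the blockwise conditional mean gives distortion at most $D_k+2\eta$.

*Leakage:* We have $I(V;Z|\mathcal C)=I(M;Z|\mathcal C)-I(M;Z|V,\mathcal C)$. The first term is at most $n(1+\delta)\min\{C_2,R\}+O(1)$. If $w$ is the eavesdropper's channel density, the second term is
$$-E\log\sum_mP(m|V,\mathcal C)\frac{w(Z|X(m))}{w(Z|X)}.$$
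Condition on $(V,\Omega,U^K,M,X,Z)$ and apply Jensen's inequality to the rest of the code. A competing sequence that agrees with $U^K$ in its first $k$ layers, and not in the next, produces $M$ with probability at most $e^{-n(R_0+\sum_{j>k}R_j)}$. Every other message has an independent codeword. With $\bar w$ the Gaussian output density, this gives
$$\begin{aligned}
I(M;Z|V,\mathcal C)&\ge-E\log\Big[\sum_{k=0}^KP(U^k|V,\Omega)\,e^{-n(R_0+\sum_{j>k}R_j)}+\frac{\bar w(Z)}{w(Z|X)}\Big]\\
&\ge n\min\{R-L-\eta,\ C_2\}-o(n),
\end{aligned}$$
by the law of large numbers in $L^1$. Since $\min\{C_2,R\}-\min\{C_2,R-L\}\le I_\epsilon$, the mean leakage rate is at most $I_\epsilon+O(\delta)$.

By Markov's inequality, the leakage rate of the code is $I_\epsilon+O(\delta)$ or less with probability bounded away from zero. Its power and distortions converge in probability. Some realization therefore meets all requirements. Leaving $\delta n$ further source symbols untransmitted restores the bandwidth ratio and adds at most $\delta$ to each distortion. Let $\delta\to0$. $\blacksquare$

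For an admissible chain, define the *Gaussian layers* coordinatewise by
$$U_k=(\Lambda_k-\Lambda_{k-1})^{1/2}(V,A)^T+\text{independent standard Gaussian noise}.\tag{4}$$
They have the rates $R_k$ and distortions $d_k$ of the chain, and $I(S;U^k|V)=\frac d2\log(q_k/q_0)$. They may violate the second condition of Lemma 2. The next section removes this difficulty.

## IV. Secure Hybrid Digital-Analog Coding Scheme

### A. The Hybrid Layer

The following layer is exactly independent of the source, yet it helps a receiver at every positive side-information SNR.

**Lemma 3.** Let $d\ge4$ be even and $r\ge0$. Let $(\tilde V,\tilde A)$ consist of $d$ i.i.d. centered Gaussian pairs with inverse covariance $\Lambda$. There is a random matrix $J$ with
$$I(\tilde V;J)=0,\qquad I(\tilde V,\tilde A;J)=dr,$$
such that for every $\tau$, a receiver holding $J$ and an observation of $\tilde A$ at SNR $\tau$ attains per-symbol distortion at most
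$$\frac{q+\tau e^{-2r}}{p(x+\tau)}+o(1)\qquad(d\to\infty).\tag{5}$$

*Proof.* Write $\tilde V=g\tilde A+\tilde T$, where $\tilde T$ is independent of $\tilde A$ and has variance $1/p$. Here $g^2=(q-x)/p$. Let $\mathcal J$ be the set of orthogonal $d\times d$ matrices with $J^T=-J$. The orthogonal group acts transitively on $\mathcal J$ by conjugation. Let $\pi$ be the invariant probability measure.

*Encoding:* Under $\pi$, the vector $J\tilde A$ is uniform on the sphere of radius $|\tilde A|$ in $\tilde A^\perp$. Let $T^\perp$ be the projection of $\tilde T$ on $\tilde A^\perp$. Draw $J$ from $\pi$ conditioned on
$$\langle T^\perp,J\tilde A\rangle\ge c_d|T^\perp||\tilde A|,$$
where $c_d$ is chosen so that this spherical cap has measure $e^{-dr}$. For $r>0$, the usual estimate of cap areas gives $c_d\to c:=\sqrt{1-e^{-2r}}$.

*Secrecy:* The density $f(v,J)$ of $J$ given $\tilde V=v$, taken with respect to $\pi$, is invariant under the simultaneous orthogonal action on $v$ and $J$. This action is transitive on the pairs with a given $|v|$, because the stabilizer of $J$ is a unitary group and is transitive on spheres. So $f$ depends only on $|v|$, and normalization forces $f=1$. Thus $J$ has law $\pi$ and is independent of $\tilde V$. Its density given $(\tilde V,\tilde A)$ equals $e^{dr}$ on its support, so $I(\tilde V,\tilde A;J)=dr$.

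*Decoding:* Let $\hat A$ be the linear estimate of $\tilde A$ from the side information alone, and put $\theta=\tau/(x+\tau)$. Then $E[\hat A|\tilde V,\tilde A,J]=\theta\tilde A$ and $E|\hat A|^2=d\theta/x$. The receiver outputs
$$\hat V=(gI+hJ)\hat A,\qquad h=c\sqrt{x/p}.$$
Skew symmetry gives $|\hat V|^2=(g^2+h^2)|\hat A|^2$ and $\langle\tilde A,J\tilde A\rangle=0$. Hence
$$E\langle\tilde V,(gI+hJ)\tilde A\rangle\ge\frac{dg^2}x+\frac{dhc}{\sqrt{px}}-o(d)=\frac{d(g^2+h^2)}x-o(d).$$
The distortion is at most $1/p+g^2/x-\theta(g^2+h^2)/x+o(1)$, which equals (5). $\blacksquare$

### B. Combining the Digital and Hybrid Layers

**Theorem 2.** Every tuple that satisfies (3) for some admissible chain is achievable. Thus (3) describes the exact distortion region.

*Proof.* We send Gaussian layers until the leakage budget is exhausted, and spend the remaining rate on one hybrid layer.

Interpolate the chain linearly to obtain $\Lambda(t)$, $0\le t\le K$. For $t\in[k-1,k]$, put
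$$R(t)=\sum_{j=1}^{k-1}R_j+\tfrac12\log\frac{\det(\Lambda(t)+\tau_k\Pi)}{\det(\Lambda_{k-1}+\tau_k\Pi)},\qquad \ell(t)=R(t)-\tfrac12\log\frac{q(t)}{q_0}.$$
The function $\ell$ is continuous and $\ell(0)=0$. If $\ell<L$ throughout, Lemma 2 applies to the layers (4) and gives distortions $d_k\le D_k$.

Otherwise let $t^*$ be the first time at which $\ell=L$. Put $k^*=\max\{1,\lceil t^*\rceil\}$ and $r=R-R(t^*)\ge0$. Use the Gaussian layers of the truncated chain $\Lambda'_k=\Lambda(\min\{k,t^*\})$. The residual of $(V,A)$ given these layers is independent of them and has inverse covariance $\Lambda(t^*)$, with parameters $p,q,x$. Apply Lemma 3 to the residual, and append $J$ to layer $k^*$.

The total rate is now $R$. For $k<k^*$ we have $\ell(k)\le L$, and the distortion is $d_k$. For $k\ge k^*$,
$$\tfrac1dI(S;U^k|V)=\tfrac12\log(q/q_0)+r=R-L.$$
So Lemma 2 applies, and each receiver $k\ge k^*$ attains (5). Use (2) for the truncated chain, together with $q=q_0e^{2(R(t^*)-L)}$, to obtain
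$$\frac{q+\tau_ke^{-2r}}{p(x+\tau_k)}=e^{2\varphi'_k}\,\frac{q_0e^{-2L}+\tau_ke^{-2R}}{p_0(1+\tau_k)}=e^{2\varphi'_k}D^*(s_k).\tag{6}$$
Finally, $\Lambda'_j\preceq\Lambda_j$ implies $x'_j\le x_j$. Therefore $\varphi'_k\le\varphi_k$, and (6) is at most $D_k$. $\blacksquare$

For $K=1$, increase the $(1,1)$ entry of $\Lambda_0$ until $R_1=R$. Then $d_1=(1-as)e^{-2R}\le D^*(s)$, which proves that (1) is the single-receiver optimum.

As $a\to1$, (1) becomes $\operatorname{Var}(V|V')e^{-2L}$, the formula of [1]. As $s\to1$, it becomes $\operatorname{Var}(V|V')e^{-2R}$. The genie thus removes the entire cost of secrecy.

## V. SNR Mismatch Analysis

### A. Mismatch in the Side Information

**Theorem 3.** The following are equivalent.

(i) $e^{-2L}\ge a+(1-a)e^{-2R}$.

(ii) One sequence of codes meets the leakage constraint and attains $D^*(s)$ for every $s\in[0,1)$.

(iii) One sequence of codes does so for two distinct values of $s$.

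*Proof.* Suppose that $\Lambda\succeq\Lambda_0$ and $x=1$. The positive semidefinite matrix $\Lambda_0^{-1}-\Lambda^{-1}$ has zero $(2,2)$ entry, so its off-diagonal entries vanish. Hence $q=1+ap$, and every $p\ge p_0$ occurs in this way. As a first layer, $\Lambda$ has rate $\frac12\log(p/p_0)$ and distortion $1/p+a(1-s)$. The least such distortion at rate at most $R$ is
$$(1-a)e^{-2R}+a(1-s).$$
For any $s<1$, this is at most $D^*(s)$ exactly when (i) holds.

Assume (i), and take all $\Lambda_k$ equal to this minimizing matrix. Then every $\varphi_k$ is zero, and Theorem 2 attains $D^*$ on any finite grid. Distortion is nonincreasing in $s$ and $D^*$ is continuous, so a diagonal sequence over finer grids gives (ii). Clearly (ii) implies (iii).

Assume (iii). Theorem 1 forces $\varphi_2=0$, hence $x_1=1$. It also gives $d_1\le D^*(s_1)$, and (i) follows. $\blacksquare$

The Gaussian layers (4) alone cannot do this. For them, the computation in (6) gives $d_2\ge e^{2\varphi_2}D^*(s_2)$, so optimality at $s_2$ requires $x_1=1$. Then $d_1=e^{-2\ell(1)}-as_1\ge e^{-2L}-as_1$. This exceeds $D^*(s_1)$ whenever $s_1>0$ and (i) is strict.

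As an example, take $\rho=1$, $P/N_1=10$, $P/N_2=7$ and $I_\epsilon=0.2$ bit, following [1]. Condition (i) holds for $a\le0.506$. The choice $a=1/2$, $s=3/4$ gives the ratio $\operatorname{Var}(V|V')/\operatorname{Var}(V)=5/8$ used there. Access to the reference lowers the optimal distortion from $0.344$ to $0.172$, and the same code is optimal for every other $s$.

### B. Mismatch in the Main Channel

**Theorem 4.** Let $\rho=1$, $I_\epsilon=0$, $N_2\le N_{1a}<N_1$ and $0<s\le s'<1$. Assume that $s<s'$ or $a=0$. No sequence of codes meeting the leakage constraint attains the single-receiver optimum both at side information $s$ with channel noise $N_1$ and at side information $s'$ with channel noise $N_{1a}$.

We show that such a code would produce nearly orthogonal matrices that depend linearly on the side information, and that such matrices cannot exist.

Call $G\in\mathbb R^n$ *white given $C$* if its conditional divergence from $\mathcal N(0,I)$ is $o(n)$. Talagrand's inequality $W_2^2\le2D$ [18] then provides a standard Gaussian $\tilde G$, independent of $C$, with $E|G-\tilde G|^2=o(n)$. Consequently
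$$E\langle f,G\rangle=o(n),\qquad E\langle G,MG\rangle=E\operatorname{tr}M+o(n),\tag{7}$$
whenever $f$ and $M$ are functions of $C$, $E|f|^2=O(n)$, and $M$ has bounded operator norm.

Call a new variable *negligible* if its mutual information with all earlier variables together is $o(n)$. Conditioning on a negligible variable preserves whiteness. For a matrix $H$, let $H_t$ retain only its singular values that are at most $t$.

The next lemma uses a weak Gaussian observation to control covariances, a device taken from Eldan [19].

**Lemma 4.** Let $G$ be white given $C$. Let $F$ be a random vector of any finite dimension with $E|F|^2=O(n)$. Let $F_\mu$ be $\sqrt\mu F$ plus independent standard Gaussian noise, and let $G_u$ be $uG$ plus an independent Brownian bridge. Along a subsequence, and with $\mu$ rational,
$$\psi(u)=\lim_{\mu\downarrow0}\lim_n\tfrac1n\operatorname{mmse}(F|C,F_\mu,G_u)$$
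exists on $[0,1)$ and has the following properties.

(a) If $I(F;\Theta|C,G_u)=o(n)$, then $\operatorname{mmse}(F|C,G_u,\Theta)\ge n\psi(u)-o(n)$.

(b) The function $\psi$ is continuous and concave.

(c) There is a negligible $W$, generated from $(F,G)$, with $\operatorname{mmse}(F|C,W)=n\psi(0)+o(n)$, such that $H=\operatorname{Cov}(F,G|C,W)$ satisfies
$$\lim_{t\to\infty}\liminf_n\tfrac1nE\|H_t\|^2\ge-\psi'(0).$$
If $t_n\to\infty$ slowly enough, then
$$E\big|F-E[F|C,W]-H_{t_n}G\big|^2\le n(\psi(0)+\psi'(0))+o(n).\tag{8}$$

*Proof.* Let $m_n(\mu,u)$ be the normalized error above. It is bounded and nonincreasing in both arguments. By Helly's theorem we may assume that $m_n(\mu,\cdot)\to m(\mu,\cdot)$ for each rational $\mu>0$. The I-MMSE identity [20] gives, for any $C'$,
$$\tfrac\mu2\operatorname{mmse}(F|C',F_\mu)\le I(F;F_\mu|C')\le I(F;\Theta|C')+\tfrac\mu2\operatorname{mmse}(F|C',\Theta).$$
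This proves (a). Now let $C'$ consist of $C$ and a second observation of $F$ at SNR $\mu$, and let $\Theta=G_u$. The information in $\Theta$ is $O(un)$ for small $u$, so
$$m(\mu,0+)\ge m(2\mu,0).\tag{9}$$

*Large singular values.* Choose $\mu_n\to0$ so slowly that the divergence of $G$ given $C$ is at most $n\mu_n$, and that $m_n(\mu_n,u)$ and $m_n(2\mu_n,u)$ tend to $\psi(u)$ at every rational $u$. Draw $\mu$ uniformly from $[\mu_n,2\mu_n]$. Given $(C,\mu,F_\mu,G_u)$, write
$$\operatorname{Cov}(F)=Q,\qquad\operatorname{Cov}(F,G)=H,\qquad\operatorname{Cov}(G)=(1-u)I+\Gamma.$$
For each fixed $\mu$, the Gaussian filtering identities are
$$n\,\partial_\mu m_n=-E\|Q\|^2,\qquad n\,\partial_um_n=-E\|H\|^2/(1-u)^2.\tag{10}$$
Conditionally on $(C,\mu,F_\mu)$, the process $G_u$ is a Föllmer process [21]. It is a Brownian motion plus a drift, and the drift is a martingale with diffusion matrix $\Gamma/(1-u)^2$. The energy of the drift is twice the conditional divergence of $G$, which is $O(n\mu_n)$. Hence $\int_0^1E\|\Gamma\|^2du=O(n\mu_n)$. By (10), $\int_0^1E\|Q\|^2du=o(n/\mu_n)$. Therefore $\int_0^1E[\|Q\|\|\Gamma\|]\,du=o(n)$.

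Let $\sigma_i$ be a singular value of $H$. Let $f_i$ and $\gamma_i$ be the quadratic forms of $Q$ and $\Gamma$ at its left and right singular vectors. Then $\sigma_i^2\le f_i(1+\gamma_i)$. Fix an integer $t$ and put $\nu=2/t^2$. If $\sigma_i>t$, there are two cases:

- If $\gamma_i>1$, then $\sigma_i^2\le2f_i\gamma_i$.
- Otherwise $\nu f_i>1$, and $\sigma_i^2\le2f_i\le4\nu f_i^2/(1+\nu f_i)$.

The last expression is convex in $f_i$, so
$$\|H-H_t\|^2\le2\|Q\|\|\Gamma\|+4\operatorname{tr}\big[\nu Q^2(I+\nu Q)^{-1}\big].$$
This trace is the gain of linear estimation from a further observation of $F$ at SNR $\nu$. Hence, on any interval $\mathcal I$,
$$\limsup_n\tfrac1n\int_{\mathcal I}E\|H-H_t\|^2du\le4\int_{\mathcal I}\big(\psi(u)-m(2\nu,u)\big)du.\tag{11}$$
The right side vanishes as $t\to\infty$.

*Concavity.* Take rationals $0\le u_0<u_1<u<1$, and draw $v$ uniformly from $[u_0,u_1]$. Let $H'=H_t/(1-v)$, evaluated at time $v$. Add $H'(G_u-G_v)$ to the time-$v$ estimate of $F$. The expected inner product of this correction with the error is $E[(u-v)\|H'\|^2]$. Its expected squared norm is the same up to $o(n)$, because the drift has energy $o(n)$. Since $G_u$ is sufficient for $(G_v,G_u)$, we may use (10) and (11), with $n\to\infty$ and then $t\to\infty$, to obtain
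$$\psi(u)\le\psi(u_0)-(u-u_1)\frac{\psi(u_0)-\psi(u_1)}{u_1-u_0}.$$
Thus the monotone function $\psi$ is locally Lipschitz, and the inequality extends to real arguments. Letting $u_1\downarrow u_0$ shows that $u_0\mapsto(\psi(u_0)-\psi(u))/(u-u_0)$ has nonnegative derivative almost everywhere. This proves (b).

*The slope at zero.* Draw $v$ uniformly from $[0,u_1]$, and put $W=(\mu,v,F_\mu,G_v)$ with fresh noises. By (10) and (11),
$$\liminf_n\tfrac1nE\|H_t\|^2\ge(1-u_1)^2\,\frac{\psi(0)-\psi(u_1)}{u_1}-4\big(\psi(0)-m(2\nu,u_1)\big).$$
Let $u_1\to0$ slowly with $n$. Then $W$ is negligible, and by (9) the lower bound is at least $-\psi'(0)-4(\psi(0)-m(4\nu,0))$ for every integer $t$. The value of $\operatorname{mmse}(F|C,W)$ follows from (a) and the choice of $\mu_n$. Finally, (7) gives
$$E\big|F-E[F|C,W]-H_tG\big|^2=n\psi(0)-E\|H_t\|^2+o(n)$$
for fixed $t$, which yields (8). $\blacksquare$

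Hurwitz [22] showed that a linear map $\mathbb R^n\to\mathbb R^{n\times n}$ can send every unit vector to an orthogonal matrix only if $n\in\{1,2,4,8\}$. We need an average-case statement of the same kind. Its proof starts from the classical anticommutation relations.

**Lemma 5.** Let $\mathcal T_n:\mathbb R^n\to\mathbb R^{n\times n}$ be linear, and let $b$ be standard Gaussian. Suppose that the mean squared Frobenius distance from $\mathcal T_n(b)$ to the orthogonal group is $o(n)$. Then, for each fixed $t$, the squares of the singular values of $\mathcal T_n$ that are at most $t$ sum to $o(n)$.

*Proof.* Write $M\approx M'$ if $E\|M-M'\|^2=o(n)$. Let $O(b)$ be a nearest orthogonal matrix to $\mathcal T_n(b)$. For independent $b,b'$, linearity gives $(O(b)+O(b'))/\sqrt2\approx O((b+b')/\sqrt2)$. Hence
$$O(b)^TO(b')\approx-O(b')^TO(b),\qquad O(b)O(b')^T\approx-O(b')O(b)^T.\tag{12}$$

Work in a singular basis. Let $S(b)=\sum b_iS_i$ be the part of $\mathcal T_n$ with singular values at most $t$, and let $b^*$ be $b$ with the other coordinates negated. The contraction $\hat S(b)=(O(b)+O(b^*))/2$ satisfies $\hat S\approx S$, and (12) holds with $\hat S$ in place of either or both factors. So in a product of such matrices with alternating transposes, exchanging two neighbours with independent arguments changes the sign, up to $\approx$.

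We have $E[SS^T]\preceq2I+2E[(S-\hat S)(S-\hat S)^T]$. The eigenvalues of $E[SS^T]$ above 4 therefore sum to $o(n)$. Multiplying $S$ on the left by a projection, we may assume that $E[SS^T]\preceq4I$. This preserves $S\approx\hat S$ and $\|S(b)\|\le t|b|$. It also ensures that
$$S(b)^TMS(b')\approx\hat S(b)^TM\hat S(b')\tag{13}$$
for every contraction $M$ independent of $(b,b')$. Put $\omega n=\sum\|S_i\|^2$. We must show that $\omega\to0$.

Fix $k$. Take independent copies $O_1,O_1',\dots,O_k,O'_k$ of $O(b)$, and set $J_j=O_jO_j'^T$. Let $M_\alpha$ range over all the matrices $J_jS_i$. For a standard Gaussian $v$, the $n\times n$ matrix $\sum_\alpha M_\alpha vv^TM_\alpha^T$ has mean trace $k\omega n$. Its mean squared norm is therefore at least $k^2\omega^2n$. Expanding that norm gives
$$k^2\omega^2n\le E\sum_{\alpha,\beta}\langle M_\alpha,M_\beta\rangle^2+2E\sum_{\alpha,\beta}\|\operatorname{sym}(M_\alpha^TM_\beta)\|^2,\tag{14}$$
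where $\operatorname{sym}M=(M+M^T)/2$.

Block $(j,l)$ of the second sum is $E\|\operatorname{sym}(S(b)^TJ_j^TJ_lS(b'))\|^2$. After (13), the product has two independent factors if $j=l$, and six otherwise. Transposition reverses their order, which takes 1 or 15 exchanges. The product is thus approximately skew-symmetric, and the second sum is $o(n)$.

Each diagonal block of the first sum is at most $t^2\omega n$. For $j\ne l$, consider the isometry $\Phi(M)=O_jM^TO_j$. One exchange and six exchanges, respectively, give
$$\Phi(J_jS(b))=-J_jS(b)+E_1,\qquad\Phi(J_lS(b'))=J_lS(b')+E_2,$$
with $E_1,E_2\approx0$. Since $\Phi$ preserves inner products,
$$2\langle J_jS(b),J_lS(b')\rangle=\langle E_1,\Phi(J_lS(b'))\rangle-\langle J_jS(b),E_2\rangle.$$
Here $E_1$ does not depend on $b'$, and $E_2$ does not depend on $b$. For fixed $M$ we have $E\langle M,S(b)\rangle^2\le t^2\|M\|^2$. So the right side has second moment $o(n)$, and the off-diagonal blocks are $o(n)$.

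Now (14) reads $k^2\omega^2\le kt^2\omega+o(1)$. Hence $\limsup\omega\le t^2/k$ for every $k$. $\blacksquare$

*Proof of Theorem 4.* Suppose that such codes exist. Realize $B=V'_s$ and $B^+=V'_{s'}$ from one Brownian observation, as in Theorem 1. Let $Y$ be the output at noise $N_{1a}$, and put
$$G=\frac Y{\sqrt{P+N_{1a}}},\qquad\kappa=\frac P{P+N_{1a}},\qquad T=\frac{V-\sqrt aA}{\sqrt{1-a}}.$$
Secrecy gives $I(V;Y)=o(n)$. By Lemma 1, optimality at $(s',N_{1a})$ forces $I(B^+;Y)=o(n)$, and it forces $I(V,A;Y)/n$ to approach capacity. So $G$ is white given $(B,B^+)$, and it is also white given $V$.

*Step 1: An orthogonal matrix.* Apply Lemma 4 with $F=V$ and $C=B$. The observation $G_u$ is equivalent to a channel output whose noise variance $N$ satisfies $P/(P+N)=u\kappa$. Put $\sigma^2=1-as$ and $\lambda=(1-a)s\kappa$. Lemma 1 gives
$$h(V|B,G_u)\ge\tfrac n2\log\big(2\pi e(\sigma^2-\lambda u)\big)-o(n),\qquad0\le u\le1.\tag{15}$$
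Observing $F_\mu$ lowers this entropy by at most $n\mu/2$, so $\psi(u)\ge\sigma^2-\lambda u$. Optimality at $(s,N_1)$ gives equality at an interior point. By concavity, equality holds everywhere.

With $\bar H=H_{t_n}$, Lemma 4(c) now gives
$$V-\sqrt{as}\,B=\bar HG+\Delta,\qquad E|\Delta|^2\le n(\sigma^2-\lambda)+o(n).$$
By (15) at $u=1$, the vector $\Delta/\sqrt{\sigma^2-\lambda}$ is white given $(B,W,G)$. Both $G$ and $(V-\sqrt{as}B)/\sigma$ are white given $(B,W)$. Take $t_n$ so slow that $t_n^2E|G-\tilde G|^2=o(n)$.

Evaluate the quadratic form of $\operatorname{sign}(\bar H\bar H^T-\lambda I)$ on both sides of the decomposition. By (7) and the choice of $t_n$, we obtain $E\operatorname{tr}|\bar H\bar H^T-\lambda I|=o(n)$. Hence an orthogonal polar factor $O=O(B,W)$ of $\bar H$ satisfies $E\|\bar H-\sqrt\lambda O\|^2=o(n)$, and
$$E\langle V-\sqrt{as}\,B,OG\rangle=n\sqrt\lambda+o(n).\tag{16}$$

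*Step 2: Correlation with the channel input.* Apply Lemma 4 again, with $(C,F,G)$ replaced by $(W,O,B)$. From now on, $\psi$ and $H$ refer to this application. Let $W^*$ collect both negligible variables, and put $O_0=E[O|W^*]$. Then $E\|O-O_0\|^2=n\psi(0)+o(n)$ and $\psi(0)\le1$.

For any contraction $M$ that is a function of $(B,W^*)$, (7) gives $E\langle B,MG\rangle=o(n)$. We also have $\sqrt a\,E\langle A,MG\rangle=o(n)$. This is trivial if $a=0$. If $s<s'$, some linear combination of $B$ and $B^+$ equals $A$ plus noise independent of $(B,G,W^*)$, and (7) applies to that combination.

In addition, $E\langle V,O_0G\rangle=o(n)$, because $G$ is white given $(V,W^*)$. Thus (16) becomes $E\langle T,(O-O_0)G\rangle=n\sqrt{s\kappa}+o(n)$. The normalized channel noise is white given $(T,B,W^*)$, so
$$E\langle T,(O-O_0)X\rangle=n\sqrt{sP}+o(n).\tag{17}$$

*Step 3: The matrix is linear in $B$.* Let $\Xi=(A,T,X,W^*)$ and $\bar O=E[O|\Xi]$. For fixed $k$, draw fresh conditionally independent copies $B_1,\dots,B_k$ of $B$ given $\Xi$. Let $\bar O_k$ be the average of the matrices $O(B_j,W)$.

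Each $(B_j-\sqrt sA)/\sqrt{1-s}$ is white given $\Xi$. Therefore $I(T;B_1,\dots,B_k|A,W^*)=o(n)$, and $T$ is white given $(A,W^*,B_1,\dots,B_k)$. Equation (17) holds with $\bar O_k$ in place of $O$. The Cauchy–Schwarz inequality, the power constraint and (7) then give
$$ns-o(n)\le E\|\bar O_k-O_0\|^2\le E\|\bar O-O_0\|^2+n/k.\tag{18}$$

Next, $(A-\sqrt sB)/\sqrt{1-s}$ is white given $(B,W)$. So there is $A^\circ=\sqrt sB+\sqrt{1-s}\,\tilde\xi$, with $\tilde\xi$ standard Gaussian and independent of $(B,W)$, such that $E|A-A^\circ|^2=o(n)$. The vector $\sqrt sA^\circ$ is a version of the bridge observation at time $s$.

Take the $B_j$ conditionally independent of $(B,A^\circ)$ given $\Xi$. Their conditional divergence from $\mathcal N(\sqrt sA^\circ,(1-s)I)^{\otimes k}$ is $o(n)$. Hence $I(O;B_1,\dots,B_k|W,A^\circ)=o(n)$, and Lemma 4(a) gives
$$n\psi(s)-o(n)\le E\|O-\bar O_k\|^2\le E\|O-\bar O\|^2+n/k.\tag{19}$$

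Add (18) and (19), and let $n\to\infty$ and then $k\to\infty$. This gives $s+\psi(s)\le\psi(0)$. Concavity and nonnegativity give $\psi(u)\ge(1-u)\psi(0)$. Since $\psi(0)\le1$, we obtain $\psi(0)=1$ and $\psi(s)=1-s$. Concavity then forces $\psi(u)=1-u$ throughout.

It follows that $E\|O_0\|^2=o(n)$, and (8) gives $E\|O-H_{t_n}B\|^2=o(n)$. For slow $t_n$, we may replace $B$ here by a standard Gaussian vector independent of $W^*$. Lemma 4(c) also provides a fixed $t$ with $E\|H_t\|^2\ge n/2$ for large $n$. Because $\|H_t\|^2\le t^2n$, the event $\|H_t\|^2\ge n/4$ has probability bounded away from zero. By Markov's inequality, we can fix values of $W^*$ in this event for which $\mathcal T_n=H_{t_n}$ satisfies the hypothesis of Lemma 5. This contradicts that lemma. $\blacksquare$

## VI. Conclusions

For a known Gaussian wiretap channel and an eavesdropper without side information, we found the exact distortion region when the receiver holds a copy, of unknown quality, of the transmitter's Gaussian reference. Gaussian layers followed by one skew-symmetric rotation achieve the whole region. Under condition (i) of Theorem 3, not knowing the quality costs nothing. Theorem 4 shows that, at zero leakage rate and matched bandwidth against a strong eavesdropper, no code is universal in the channel SNR as well. We have not determined the full region under channel mismatch, nor settled Theorem 4 when $a>0$ and $s=s'$.
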